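# On the Computational Complexity of Multi-Agent Pathfinding with Two One-Way Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvability of multi-agent pathfinding is a polynomial-time problem on undirected graphs and an NP-complete problem on directed graphs. We determine how many one-way edges it takes to get from one to the other, in the standard model where agents move one at a time to empty vertices. With at most one one-way edge, the problem is polynomial on every graph. With two, it is NP-complete, even on a tree that consists of a single four-way crossing. We also prove NP-completeness for acyclic digraphs whose underlying graph has exactly one cycle, and for digraphs with two strongly connected components. Neither of these numbers can be lowered unless P = NP.

## 1 Introduction

In multi-agent pathfinding (MAPF), agents stand on distinct vertices of a graph, and one asks whether they can all reach their destinations without colliding. In the directed version, *diMAPF*, some edges can be used in one direction only. Figure 1 shows a small case.

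```
        v4
        ↓
  v1 ↔  v2  ↔ v3
        ↓
        v5
```
*Figure 1: A crossing with two one-way edges*

Suppose that agent $a$ stands on $v_1$ and agent $b$ on $v_4$. Then $b$ can end up on either side of $a$, because $a$ may walk to $v_3$ before $b$ comes down. Once both are in the horizontal corridor, however, they cannot exchange places. We will see that making the four arms of this crossing longer is enough to obtain an NP-complete problem.

For undirected graphs, Kornhauser et al. [8] gave a polynomial-time solvability test. Nebel [10] proved that diMAPF is NP-hard, already on acyclic digraphs, and later that it belongs to NP [11]. Polynomial algorithms are known for strongly biconnected digraphs with two empty vertices [2] and, more generally, for strongly connected digraphs [1, 12]. The hard instances in [10] are far from these tractable cases. All their edges are one-way, every vertex is a strongly connected component, and the underlying graph has many cycles.

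Hardness on simpler graphs is known for *optimal* plans. Tan and Bercher [14] treat planar acyclic digraphs of bounded degree, and Geft [7] treats undirected subdivided stars. These results involve a bound on the cost of the plan. For plain solvability, we know of no earlier hardness result on trees, for a bounded number of one-way edges, or for a bounded number of strongly connected components.

We strengthen Nebel's hardness theorem to trees with four leaves and two one-way edges, and we show that one such edge never suffices unless P = NP. Together with two further reductions, this gives the following exact boundaries. The polynomial cases refer to the model without simultaneous rotations.

| Quantity | Polynomial | NP-complete |
|---|---|---|
| One-way edges, in general or on trees | at most 1 (Theorem 7) | 2 (Theorem 1) |
| Strongly connected components, on trees | at most 2 (Theorem 7) | 3 (Theorem 1) |
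| Strongly connected components, in general | 1 (known [12]) | 2 (Theorem 5) |
| Cycles in the underlying graph of an acyclic digraph | 0 (Proposition 8, implicit in [3, 7]) | 1 (Theorem 4) |

## 2 Notation and Terminology

Digraphs are finite and have no loops or parallel arcs. The *underlying graph* $\mathcal G(D)$ of a digraph $D$ has an edge $\{u,v\}$ whenever $(u,v)$ or $(v,u)$ is an arc. The edge is *two-way* if both arcs exist, and *one-way* otherwise. Degrees, leaves, and the property of being a tree refer to $\mathcal G(D)$. A *DAG* is a digraph without directed cycles. A *cross* is a subdivision of the star $K_{1,4}$.

A *state* places a set $R$ of agents on distinct vertices. A *move* takes one agent along an arc to an empty vertex. A diMAPF instance consists of $D$, $R$, an initial state $s$, and a goal state $t$. We call $s(r)$ the *start* and $t(r)$ the *destination* of $r$. The instance is *solvable* if some sequence of moves, a *plan*, leads from $s$ to $t$.

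Two agents can never swap along an edge. Some authors let the agents on a fully occupied directed cycle with at least three vertices rotate simultaneously. The digraphs in our reductions have no such cycles, so all our hardness results hold in that model as well.

On a path of two-way edges, agents keep their order, and every placement with the same order can be reached. We use this without further mention. We also need the following published results.

- **(K1)** diMAPF is in NP [11]. So we only have to prove hardness below.
- **(K2)** Solvability on undirected graphs is decidable in polynomial time [8]. On a strongly connected digraph $D$ every move can be undone by further moves [11, Proposition 3], so the same states are reachable on $D$ as on $\mathcal G(D)$.
- **(K3)** On an undirected graph, one can decide in polynomial time whether a given agent can reach a given vertex when the other agents may end anywhere [13]; see also [16].
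- **(K4)** The *word problem for products of symmetric groups* is NP-complete [5]. Its input consists of sets $X_1,\dots,X_h\subseteq\{1,\dots,K\}$ and a permutation $\pi$ of $\{1,\dots,K\}$. The question is whether $\pi=\pi_1\circ\dots\circ\pi_h$ for permutations $\pi_i$ that fix every point outside $X_i$.

## 3 Lower Bounds for *diMAPF*

On a cross there are no routes to choose. An agent entering the horizontal corridor can only choose its place among the agents already there. When the corridor is nearly full, this place has to be near the middle of the row of agents, and only agents near the middle can leave. So an agent that enters and an agent that leaves at such a time must be close to each other. This distance constraint is the source of hardness.

**Theorem 1.** *diMAPF is NP-complete on digraphs whose underlying graph is a cross and which have exactly two one-way edges.*

We first isolate the distance constraint in a problem about lists. In a *jump*, an item is taken out of a list and reinserted, possibly at the same place. The *length* of the jump is the number of other items it passes. An instance of **Bounded Jumps** consists of two orderings $L$ and $L^*$ of the same $n$ items, and a sequence of instructions $(z_1,d_1),\dots,(z_m,d_m)$, where $z_i$ is an item and $1\le d_i\le n$. The question is whether $L$ can be turned into $L^*$ by $m$ jumps, the $i$-th being a jump of $z_i$ of length at most $d_i$.

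**Lemma 2.** *Bounded Jumps is NP-hard. This holds even for instances that, if solvable, have a solution in which, for every $i$, the $i$-th jump goes to the left or is shorter than $d_i$.*

*Proof.* We reduce from (K4), assuming $K\ge2$ and $h\ge1$. We use *tokens* $1,\dots,K$, *walls* $w_0,\dots,w_K$, and *probes* $y_{i,j}$ for $1\le i\le h$ and $1\le j\le K$. Let $N$ be the number of these items. In addition, there are two lists $P$ and $P'$ of $hN$ *padding items* each. With $Y_j=y_{1,j}\cdots y_{h,j}$ and $x_j=\pi^{-1}(j)$, put

$$
\begin{aligned}
L&= w_0\;P\,1\;\;w_1\;Y_1\,2\;\;w_2\;Y_2\,3\;\cdots\;w_{K-1}\;Y_{K-1}\,K\,P'\;\;w_K\;Y_K,\\
L^*&= Y_1\;w_0\;\;P\,x_1\,Y_2\;w_1\;\;x_2\,Y_3\;w_2\;\cdots\;Y_K\;w_{K-1}\;\;x_K\,P'\;w_K .
\end{aligned}
$$

*Cell $j$* is the part of the current list strictly between $w_{j-1}$ and $w_j$. Thus the probes of $Y_j$ start just to the right of $w_j$ and must end just to the left of $w_{j-1}$. Writing $[\cdot]$ for the indicator of a condition, let

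$$e_{i,j}=hN\,[j\in\{1,K\}]+(h-i)\,[j>1]+(i-1)\,[j<K].$$

The instructions come in $h$ rounds. Round $i$ consists of $(x,N)$ for each $x\in X_i$, followed by $(y_{i,j},\,e_{i,j}+3)$ for $j=1,\dots,K$. The construction is polynomial.

Suppose that the instance has a solution. Walls and padding items never jump. A token passes at most $hN$ items in all its jumps together, so it always stays between $w_0$ and $w_K$.

Each probe jumps once. Its position relative to the walls is therefore that of $L$ before its jump and that of $L^*$ afterwards. Consequently, when $y_{i,j}$ jumps, cell $j$ contains exactly $e_{i,j}$ items that are not tokens. The probe has to pass these items, both walls, and all tokens in the cell. So the cell contains at most one token.

This holds for every $j$. Hence the map $\sigma_i$ that sends each token to its cell after round $i$ is a permutation. We have $\sigma_0=\mathrm{id}$ and $\sigma_h=\pi$, and $\sigma_i$ agrees with $\sigma_{i-1}$ outside $X_i$. The permutations $\pi_i=\sigma_{i-1}^{-1}\circ\sigma_i$ solve the word problem.

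Conversely, given $\pi_1,\dots,\pi_h$, let $\sigma_i=\pi_1\circ\dots\circ\pi_i$. In round $i$, each $x\in X_i$ jumps to cell $\sigma_i(x)$. Within that cell, it lands to the right of $P$ and of the probes that have not yet jumped, and to the left of $P'$ and of the probes that have. It passes no padding item, so its jump is shorter than $N$. Now every cell holds one token. Then each $y_{i,j}$ jumps from immediately right of $w_j$ to immediately left of $w_{j-1}$. This is a leftward jump of length $e_{i,j}+3$. The final list is $L^*$. ∎

*Proof of Theorem 1.* Take an instance of Bounded Jumps, and put

$$c=n+1,\qquad k_i=2c-n-1-d_i\ \ge 1 .$$

Each item is represented by an agent, and a jump is simulated by replacing that agent with a new one. Let $Z_0$ contain one *representative* for each item. For $i=1,\dots,m$, let $q_i\in Z_{i-1}$ be the representative of $z_i$, let $p_i$ be a new representative of $z_i$, and put $Z_i=(Z_{i-1}\setminus\{q_i\})\cup\{p_i\}$. Instruction $i$ also has *filler agents* $f_{i,1},\dots,f_{i,k_i}$ and a *signal agent* $g_i$.

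We define two sequences by concatenating the following blocks for $i=1,\dots,m$:

$$
\begin{aligned}
\text{arrival sequence:}\quad& f_{i,1},\dots,f_{i,k_i},\ p_i,\ g_i,\\
\text{departure sequence:}\quad& g_i,\ q_i,\ f_{i,k_i},\dots,f_{i,1}.
\end{aligned}
$$

Both have the same length $\ell$. The digraph consists of three gadgets, each of them a path of two-way edges (Figure 2).

- The *road* has the vertices $-c,\dots,c$. The agents of $Z_0$ start on it in the order $L$. The agents of $Z_m$ have their destinations on it in the order $L^*$. The exact vertices do not matter.
- The *entrance* has the vertices $u_1,\dots,u_\ell$ and is attached by the arc $(u_1,0)$. The $j$-th agent of the arrival sequence starts on $u_j$.
- The *exit* has the vertices $v_1,\dots,v_\ell$ and is attached by the arc $(0,v_1)$. The $j$-th agent of the departure sequence has the destination $v_{\ell+1-j}$.

```
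                 u_ℓ
                  ⋮      entrance
                 u_1
                  ↓
   -c ↔ … ↔ -1 ↔  0  ↔ 1 ↔ … ↔ c      road
                  ↓
                 v_1
                  ⋮      exit
                 v_ℓ
```
*Figure 2: The digraph of Theorem 1*

Every agent now has a start and a destination, and the construction is polynomial. Entrance and exit work like the sequencer and the collector in [10]. In every plan, the agents that enter the road are exactly those of the arrival sequence, in that order. The agents that leave it are exactly those of the departure sequence, in that order.

*From a plan to jumps.* Let

$$S_i=Z_{i-1}\cup\{p_i,f_{i,1},\dots,f_{i,k_i}\},\qquad |S_i|=2c-d_i .$$

Agent $p_i$ enters before $g_i$ enters, and $g_i$ leaves before $q_i$ leaves. So $p_i$ enters before $q_i$ leaves. No member of $S_i$ enters later than $p_i$ or leaves earlier than $q_i$. Hence all of $S_i$ is on the road, in a fixed order, from the arrival of $p_i$ to the departure of $q_i$.

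For $r\in S_i$, let $\lambda(r)$ and $\rho(r)$ count the members of $S_i$ to the left and to the right of $r$. If $r$ is to the left of $r'$, then the number of members strictly between them is

$$\rho(r)+\lambda(r')-|S_i|. \tag{1}$$

Both $p_i$ and $q_i$ stand on vertex $0$ at some time in this period, so $\lambda$ and $\rho$ are at most $c$ for both. By (1), at most $d_i$ members of $S_i$ lie between them.

Let $L_i$ list the items in the order in which the agents of $Z_i$ stand on the road. This order does not change while they are all there. We have just shown that $L_i$ arises from $L_{i-1}$ by a jump of $z_i$ of length at most $d_i$. Since $L_0=L$ and $L_m=L^*$, the Bounded Jumps instance is solvable.

*From jumps to a plan.* Suppose that the road holds exactly $Z_{i-1}$, in the order of the list before the $i$-th jump. We simulate this jump and drop the index $i$. By symmetry, we may assume that it does not go to the right. So we have to change the order $\alpha\,\beta\,q\,\gamma$ into $\alpha\,p\,\beta\,\gamma$, where $b=|\beta|\le d$. Choose nonnegative integers with $k_L+k_R=k$ and

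$$k_L\le c-1-b-|\alpha|,\qquad k_R\le c-1-b-|\gamma|. \tag{2}$$

This is possible because $|\alpha|+b+|\gamma|=n-1$, so the two bounds are nonnegative and add up to $2c-n-1-b\ge k$. Put $F_L=f_{k_R+1}\cdots f_k$ and $F_R=f_{k_R}\cdots f_1$. The simulation has three phases:

1. The fillers $f_1,\dots,f_k$ enter.
2. Agents $p$ and $g$ enter, and then $g$ and $q$ leave.
3. The fillers $f_k,\dots,f_1$ leave.

Throughout, the agents present on the road are kept in the order

$$\alpha\;\,F_L\;\,p\;\,g\;\,\beta\;\,q\;\,F_R\;\,\gamma .$$

An agent can enter at its place in this order, or leave from it, provided at most $c$ present agents lie on each side of it. In that case we can first shift them to the two arms of the road.

When a filler enters or leaves, $g$ and the fillers of larger index are absent, and exactly one of $p,q$ is present. This gives the following bounds.

| Agent entering or leaving | Agents on its left, at most | Agents on its right, at most |
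|---|---|---|
| a filler of $F_R$ | $n$ | $k_R+\lvert\gamma\rvert$ |
| a filler of $F_L$, or $p$, or $g$ | $\lvert\alpha\rvert+k_L+1$ | $1+b+k_R+\lvert\gamma\rvert$ |
| $q$ | $\lvert\alpha\rvert+k_L+1+b$ | $k_R+\lvert\gamma\rvert$ |

By (2) and $n<c$, all entries are at most $c$. Each agent that leaves walks directly to its destination. After the last jump has been simulated, the road holds $Z_m$ in the order $L^*$, and these agents can be shifted to their destinations. ∎

The vertex of degree four is not essential.

**Corollary 3.** *diMAPF is NP-complete on trees of maximum degree three with four leaves and exactly two one-way edges.*

*Proof.* Start from an instance as in the second sentence of Lemma 2. Extend the road by a vertex $c+1$, replace the arc $(0,v_1)$ by $(1,v_1)$, and use $k_i+1$ fillers for instruction $i$. Now $|S_i|=2c+1-d_i$. An entering agent can have $c$ agents on its left and $c+1$ on its right. For a leaving agent, the two numbers are exchanged.

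Consider a plan. If $q_i$ is to the left of $p_i$, then (1) gives at most $d_i-1$ members of $S_i$ between them. Otherwise it gives at most $d_i+1$, with equality only if $\rho(p_i)=\lambda(q_i)=c+1$. Assume equality, and let $f$ be the last filler of instruction $i$ to enter.

- When $f$ leaves, all of $S_i\setminus\{q_i\}$ is on the road. If $f$ were to the left of $p_i$, it would then have at least $c+1$ agents on its right.
- When $f$ enters, all of $S_i\setminus\{p_i\}$ is on the road. If $f$ were to the right of $q_i$, it would then have at least $c+1$ agents on its left.

Both are impossible, so $f$ lies between $p_i$ and $q_i$. In every case, at most $d_i$ representatives lie between them, and we obtain jumps as before.

Conversely, a jump shorter than $d_i$ is simulated as before, with $d_i-1$ in place of $d_i$. Any other jump goes to the left and has length $b=d_i\ge1$. For it, take $k_L=c-b-|\alpha|$ and $k_R=c-1-b-|\gamma|$, whose sum is $k_i+1$. All entries of the table are at most $c$, except that $q$ has $c+1$ agents on its left. This is allowed for a leaving agent. ∎

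These constructions depend on two-way edges, whereas the hard instances in [10] are DAGs. For DAGs, trees are easy (Proposition 8), but one cycle in the underlying graph is enough for hardness. The proof uses the classical observation that two parallel queues cannot reverse three items [15]. As in a reduction of Geft [7], the next two proofs express dependencies by auxiliary agents that start next to one agent and end next to another.

**Theorem 4.** *diMAPF is NP-complete on DAGs of maximum degree three whose underlying graph has exactly one cycle.*

*Proof.* We reduce from 3SAT with three literals per clause. For an occurrence $x$ of a literal, let $x^+$ be the cyclically next occurrence in the same clause. There are agents $x$ and $g_x$ for each occurrence $x$, and an agent $f_{xy}$ for each ordered pair of occurrences of complementary literals.

Two vertices $p$ and $q$ are joined by two *lanes*: the arc $(p,q)$, and a directed path from $p$ to $q$ with $|R|$ inner vertices. To each of $p$ and $q$ we attach a tree rooted there, in which the root has one child and every other vertex has at most two.

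- The tree at $p$ is directed towards $p$. Its upper part is a binary tree whose leaves are the starts of the agents $g_x$. The only child of the start of $g_x$ is the start of $x$. Below that vertex hangs a binary tree whose leaves are the starts of the agents $f_{xy}$, if there are any.
- The tree at $q$ is directed away from $q$. Its upper part is a binary tree whose leaves are the destinations of the agents $g_x$. The only child of the destination of $g_x$ is the destination of $x^+$. Below the destination of each occurrence $y$ hangs a binary tree whose leaves are the destinations of the agents $f_{xy}$, if there are any.

This digraph has polynomial size and the required form. In a plan, every agent passes $p$ and $q$. Let $<_p$ and $<_q$ be the orders in which they do so. The trees enforce

$$g_x<_p x<_p f_{xy},\qquad f_{xy}<_q y,\qquad x^+<_q g_x. \tag{3}$$

Say that $b$ *overtakes* $a$ if $a<_p b$ and $b<_q a$. Then $a$ and $b$ use different lanes. Overtaking is transitive and there are only two lanes, so no agent both overtakes and is overtaken.

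Given a plan, select the occurrences that are not overtaken. If complementary occurrences $x,y$ were both selected, then (3) would give $x<_q f_{xy}<_q y$ and, symmetrically, $y<_q x$. If no occurrence in some clause were selected, then none of them would overtake anybody. This would give $x^+<_q g_x<_q x$ for all three occurrences $x$ in the clause. Both situations are impossible. So the selected literals are consistent and satisfy the formula.

Conversely, given a satisfying assignment, select one true occurrence in each clause. We divide the agents into two sequences.

- The *slow* sequence contains, for each clause with selected occurrence $x$ and with $y=x^+$, $z=y^+$, the block $g_z,z,g_y,y,g_x$.
- The *fast* sequence consists of the agents $f_{xy}$ with $x$ unselected, then the selected occurrences, and then the agents $f_{xy}$ with $x$ selected.

Let $<_p$ be the slow sequence followed by the fast one, and let $<_q$ be the fast sequence followed by the slow one. Since complementary occurrences are never both selected, these orders satisfy (3).

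Now the slow agents line up in the long lane, one at a time. Then the fast agents go to their destinations through the arc $(p,q)$. Finally, the slow agents go to theirs. By (3), each agent finds its way through both trees free. ∎

The digraph of Theorem 1 has three strongly connected components. With many one-way edges, two components suffice.

**Theorem 5.** *diMAPF is NP-complete on digraphs of maximum degree three with exactly two strongly connected components.*

*Proof.* From a 3SAT formula we form an auxiliary digraph, whose vertices and arcs we call *nodes* and *links*. It has a node $z$ and a separate node for each variable $x$, each literal $l$, and each clause $C$. The links are $z\to x$, $x\to l$ for the two literals of $x$, $l\to C$ for $l\in C$, and $C\to z$. Let $a(v)$ be the indegree and $b(v)$ the outdegree of node $v$, except that $a(C)=1$ for clauses and $b(x)=1$ for variables.

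A *schedule* is a linear order of all nodes and links in which each node $v$ comes after at least $a(v)$ of its incoming links and before at least $b(v)$ of its outgoing links.

A schedule exists if and only if the formula is satisfiable. Indeed, in a schedule all clauses precede $z$ and all variables follow it. Each clause is preceded by one of its literals, and each variable is followed by one of its literals. So the literals before $z$ are consistent and satisfy all clauses. Conversely, given a satisfying assignment, order the nodes as follows: true literals, clauses, $z$, variables, false literals. Put each link $x\to l$ in the gap just before $l$, and every other link in the gap just after its tail. This is a schedule.

Let $N$ be the number of nodes and links. Each of them becomes an agent, called a *traveller*. We build two trees $A$ and $B$ of two-way edges. Each has a *spine*, which is a path with one vertex for every node $v$. To that vertex we attach a further path, the *tooth* of $v$.

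- Read outwards from the spine, the tooth of $v$ in $A$ has $N$ spare vertices and then the start of $v$. It continues, for each incoming link of $v$, with $2N$ spare vertices and the start of that link.
- The tooth of $v$ in $B$ is built in the same way, with destinations and outgoing links.

Every spine vertex and spare vertex is both start and destination of an additional agent. Each traveller gets its own arc from $A$ to $B$. For a link, the arc joins its start to its destination. For a node $v$, it joins the vertex $a(v)$ steps beyond its start to the vertex $b(v)$ steps beyond its destination. The digraph has polynomial size and the required form.

Consider a plan. Exactly the travellers cross from $A$ to $B$, and $A$ is full initially. So $A$ has fewer than $N$ empty vertices while a traveller $r$ is still in it. If $r$ stands on its tooth $j$ steps inwards from its start, there are at least $j$ empty vertices beyond it. If it stands $j$ steps outwards, then at least $j$ agents that started beyond it have crossed. Thus $r$ stays on its tooth, fewer than $N$ steps from its start, and can only use its own arc.

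It follows that a node $v$ crosses after at least $a(v)$ of its incoming links. Since $B$ is full in the end, the same argument in reversed time shows that $v$ crosses before at least $b(v)$ of its outgoing links. So the order of crossing is a schedule.

Conversely, let the travellers cross in the order of a schedule. Between crossings, every agent stands on its start or its destination. A link crosses in one move. When it is the turn of a node $v$, at least $a(v)$ vertices beyond its start are empty. Its destination and at least $b(v)$ vertices beyond that are empty too. After shifting the agents beyond these two places outwards, $v$ can reach its arc, cross, and walk to its destination. The shifted agents then return. ∎

## 4 Upper Bounds for *diMAPF*

The proof of Theorem 1 lets the road fill up and empty again many times. With a single one-way edge, one part of the graph can only lose agents and the other can only gain them. We show that each agent then has a window of possible positions in the order of crossing, which does not depend on which other agents cross before it.

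For a state $s$ and a set $S$ of agents, let $s-S$ be the state with the agents of $S$ deleted.

**Lemma 6.** *Let $s$ be a state on a connected undirected graph $G$, and let $u$ be a vertex. Besides moves, allow the removal of an agent standing on $u$. One can compute in polynomial time numbers $\tau(r)$ such that distinct agents $r_1,\dots,r_k$ can be removed in this order, with no other removals, if and only if $\tau(r_j)\le j-1$ for all $j$. In that case, the possible final states are exactly those reachable by moves from $s-\{r_1,\dots,r_k\}$.*

*Proof.* Reachability by moves is an equivalence relation, and it is preserved when the same agents are deleted from two states. By induction, any state obtained after removing a set $S$ is equivalent to $s-S$. This proves the last claim. It also shows that an agent that can reach $u$ by moves keeps this ability when other agents are removed.

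Fix an agent $r$, and regard all others as indistinguishable *obstacles*. A *position* consists of the vertex of $r$ and the set of vertices holding obstacles. A *class* is an equivalence class of positions under moves. It is *blocked* if $r$ is not on $u$ in any of its positions.

Take a position in a blocked class, with $r$ on $w$. The component of $G-w$ containing $u$ holds an obstacle, since otherwise $r$ could walk to $u$. Delete one obstacle from this component. We claim that the class of the result depends only on the class of the original position.

First, the choice of the obstacle does not matter. In a connected graph, indistinguishable obstacles can be moved from any vertex set to any other of the same size, as one sees by settling the leaves of a spanning tree one by one.

Second, consider two positions of the class that differ by one move. If an obstacle moves, delete the same obstacle from both positions. The results are equal or differ by a move. If $r$ moves from $w$ to $w'$, take a shortest path from $u$ to $\{w,w'\}$. It holds an obstacle, because the class is blocked. This obstacle lies in the component of $u$ in both $G-w$ and $G-w'$. After deleting it, the two positions still differ by the move of $r$. This proves the claim.

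So deletion defines a map $\varphi$ from blocked classes to classes. In particular, removing an agent at $u$ changes a blocked class $C$ into $\varphi(C)$. Let $C_0$ be the class of the initial position, and let $\tau(r)$ be the least $j\ge0$ such that $\varphi^j(C_0)$ is not blocked. This number exists, since a class without obstacles is not blocked. It can be computed by deleting obstacles one at a time and applying (K3).

After any $j\le\tau(r)$ removals of other agents, the class is $\varphi^j(C_0)$. Together with the first paragraph, this shows that $r$ can reach $u$ after $j$ removals of other agents if and only if $j\ge\tau(r)$. The lemma follows by induction on $k$. ∎

**Theorem 7.** *Without rotations, diMAPF is decidable in polynomial time on digraphs in which at most one arc joins different strongly connected components. This includes all digraphs with at most one one-way edge and all trees with at most two strongly connected components.*

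*Proof.* By (K2), we may treat each strongly connected component as undirected, and we are done if no arc joins two of them. So let $(u,v)$ be the only such arc, leading from component $A$ to component $B$. Let $X$ be the set of agents that start in $A$ and have their destination in $B$, and put $k=|X|$. If any other agent has its start and destination in different components, there is no plan. Otherwise, exactly the agents of $X$ have to use the arc.

Apply Lemma 6 to $A$, $u$, and the initial state, obtaining $\tau$. Apply it to $B$, $v$, and the goal state, obtaining $\tau'$. We claim that the instance is solvable if and only if

1. it becomes solvable when the agents of $X$ are deleted, and
2. $X$ has an enumeration $r_1,\dots,r_k$ with $\tau(r_j)+1\le j\le k-\tau'(r_j)$ for all $j$.

Seen from $A$, a plan removes the agents of $X$ at $u$ in some order $r_1,\dots,r_k$. Seen from $B$ and read backwards, it removes them at $v$ in the order $r_k,\dots,r_1$. So condition 2 is necessary by Lemma 6. Condition 1 is necessary because deleting agents from a plan leaves a plan.

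Conversely, assume both conditions. Lemma 6 gives a sequence on $A$ that removes $r_1,\dots,r_k$ and brings the remaining agents to their destinations. Read backwards, it also gives a sequence on $B$ that begins in the initial state, inserts $r_1,\dots,r_k$ at $v$, and ends in the goal state. Interleave the two sequences so that the $j$-th removal and the $j$-th insertion form one move along $(u,v)$. All other components are solved separately, using condition 1.

Condition 1 can be tested component by component with (K2). Condition 2 asks for a perfect matching between $X$ and $\{1,\dots,k\}$. ∎

It remains to see that the cycle in Theorem 4 is needed. This can be deduced from a rescheduling lemma of Geft [7, Lemma 9] and the known precedence test for agents that traverse their routes one after another [3, Observation 10]. We include a short direct proof.

**Proposition 8.** *diMAPF is decidable in polynomial time on DAGs whose underlying graph is a forest.*

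*Proof.* Each agent $r$ has at most one directed path $P_r$ from its start to its destination, and we reject if it has none. For distinct agents, write $a\to b$ if $s(a)\in P_b$ or $t(b)\in P_a$. We show that the instance is solvable if and only if this relation is acyclic. If it is, the agents can walk their entire paths one after another in a topological order.

Conversely, consider a plan. If $P_a$ and $P_b$ meet, they share a directed subpath, and the same agent comes first on all its vertices. Orient each edge of the intersection graph of the paths from the earlier agent to the later one. This orientation contains the relation $\to$.

Intersection graphs of subtrees of a forest are chordal [6]. So if the orientation had a directed cycle, a shortest one would be a triangle. But three pairwise intersecting paths in a forest have a common vertex, and the three agents visit it in a linear order. Hence there is no directed cycle. ∎

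## 5 Conclusion and Outlook

Unless P = NP, two is the least number of one-way edges that makes solvability of MAPF without rotations intractable, and a single crossing is enough to host them. Bounding the treewidth, the degree, the number of leaves, the number of one-way edges, and the number of strongly connected components therefore does not help, even if all are bounded together. The tractability of strongly connected digraphs ends at two components, and that of oriented forests ends at one undirected cycle.

Two small cases remain open. One is that of trees with three leaves. The other is that of two strongly connected components joined by a fixed number of arcs greater than one, which lies between Theorems 5 and 7.
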